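# Learning from Simple to Complex: A Nonuniform Equivalence between Isolated Lessons and Reliable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammars and logic programs are often learned bottom-up: each category is taught by its own examples and then serves as background knowledge for the next. This paper determines for which classes of rules this strategy is efficient. We consider *isolated lessons*, in which a random example shows only the part of the input that a category covers, with one yes/no label. The distributions are arbitrary, provided that simple lessons cover the parts of complex examples up to a polynomial factor. We prove that if the rules are positive and negative reliably learnable, then programs of any depth can be predicted in polynomial time, even when the order of the lessons is not given. Conversely, efficient learning of simple chains of rules, in a known order, yields reliable learners that use polynomial advice. For nonuniform learners the condition is therefore exact. Unambiguous grammars in Chomsky normal form are efficiently predictable from phrases labeled by category. With ambiguity, the problem is nonuniformly equivalent to positive reliable learning of conjunctions, and hence at least as hard as learning DNF. The same hardness holds for unambiguous Lexicalized Well-Founded Grammars determined by one unknown set of feature equations.

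**Keywords** Grammar induction, hierarchical concept learning, reliable agnostic learning, error propagation.

## 1. Introduction

Even small recursive logic programs are hard to learn from random examples (Cohen, 1995). One response is to teach from simple to complex. Muresan, Muresan and Klavans (2005) developed this approach for Lexicalized Well-Founded Grammars (LWFGs). Their learner receives phrases annotated with categories, in increasing order of complexity, and uses the rules found so far to find the next one. An iterative variant dispenses with the order. Their theorem requires specially chosen examples and an unambiguous, normalized grammar that conforms to a given sublanguage. It leaves open the question behind the approach: if each rule is easy to learn once the earlier ones are known, when is the whole grammar easy to learn?

With random examples, the earlier categories are known only approximately, and their errors act as noise in the next lesson. One can learn each level so accurately that the next sample contains no noise, but the sample size then grows at least geometrically with the depth. The difficulty disappears if every example carries all its intermediate values, as in work on chains of thought and label hierarchies (Joshi et al., 2025; Daniely, 2026).

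The closest earlier result is due to Rivest and Sloan (1994), who learn a circuit from one lesson per gate. Each of their gates has polynomially many candidates. The learner keeps all the consistent ones and abstains unless they agree, so it is never wrong. Such learning is impossible for many simple classes (Kivinen, 1995).

In this paper we show that the deciding property is *reliable agnostic learnability* (Kalai, Kanade, & Mansour, 2012), required on both the positive and the negative side. This notion is also known to characterize learning under arbitrary covariate shift (Kalai & Kanade, 2021). We report two main results, for isolated lessons with nested distributions.

First, if the rule class is reliably learnable, then programs over it are predictable in polynomial time, at any depth and without being told the order (Theorem 1). The learner does make errors, but each step adds far fewer errors than it inherits.

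Second, if chains that add one alternative per lesson, and chains that add one constraint per lesson, are learnable in a known order, then the rule class is reliably learnable with advice (Theorem 2). For learners with advice, the order of the lessons is thus either unnecessary or insufficient (Theorem 3). We apply this to context-free grammars and to LWFGs (Theorems 4 and 5). Our examples are random and our output is a predictor, so these results do not conflict with the theorem of Muresan et al.

We take abstention from Rivest and Sloan, and repeated sweeps from the iterative algorithm of Muresan et al. The converse combines a new construction with standard tools: hybrid arguments (Yao, 1982), the minimax theorem as used for hard-core sets (Impagliazzo, 1995), and boosting with a quadratic potential (Trevisan, Tulsiani, & Vadhan, 2009).

Sections 2 and 3 define the programs and the learning models. Section 4 gives the learning algorithm and Section 5 the converse. Section 6 treats grammars, and Section 7 concludes.

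## 2. Well-Founded Programs

A grammar, applied to inputs of a fixed length, defines a family of predicates, each computed from earlier ones. We first describe this structure abstractly.

**Definition 1.** A *rule class* $\mathcal C$ consists, for each $m$, of a set $\mathcal C_m$ of functions $\{0,1\}^m\to\{0,1\}$ that includes both constants. A *step* is a function $f(b,z)=c_b(z)$, where $b$ is a bit and $c_0,c_1\in\mathcal C_m$. The class of steps is denoted by $\mathcal C^+$.

A step can apply a rule $c(z)$, add an alternative $b\vee c(z)$, or add a constraint $b\wedge c(z)$.

**Definition 2.** A *well-founded program* over $\mathcal C$ has at most $n$ input bits and $d$ predicates $g_1,\dots,g_d$, where:

(i) Each $g_j$ has a *scope* $\sigma_j\subseteq\{1,\dots,n\}$ and is a Boolean function of the bits in its scope.

(ii) Each $g_j$ has an *argument list* of length at most $n$. Each entry is an input bit in $\sigma_j$, or a predicate $g_i$ with $i\ne j$ and $\sigma_i\subseteq\sigma_j$.

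(iii) The value of $g_j$ is obtained by applying a step $f_j\in\mathcal C^+$ to its argument list.

(iv) There is a linear order on the predicates such that $f_j$ depends on an entry $g_i$ only if $g_i$ precedes $g_j$.

The lists may contain irrelevant entries and may mention each other cyclically. They need not reveal the order.

**Definition 3.** An *$\vee$-chain* over $\mathcal C$ has input $x=(x_0,z_1,\dots,z_d)$, where $x_0$ is a bit and each block $z_j$ has $m$ bits. Its predicates are
$$g_0=x_0,\qquad g_j=g_{j-1}\vee c_j(z_j),\qquad c_j\in\mathcal C_m,$$
and the scope of $g_j$ is $(x_0,z_1,\dots,z_j)$. An *$\wedge$-chain* is defined with $\wedge$ in place of $\vee$.

**Example.** Consider a grammar in Chomsky normal form and strings $w_1\cdots w_L$, encoded with one bit for each position and letter. Let $g_{A,a,b}$ state that $A$ derives $w_a\cdots w_b$, with scope the positions $a,\dots,b$. For $a=b$ this is a disjunction of input bits. For $a<b$,
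$$g_{A,a,b}=\bigvee_{A\to BC}\ \bigvee_{a\le t<b}\ g_{B,a,t}\wedge g_{C,t+1,b}. \tag{1}$$
Ordering the spans by length gives a well-founded program over 2-DNF formulas.

## 3. Lessons and Reliable Learning

All algorithms are randomized and output circuits. They obey their time bounds on every input. Accuracy parameters are reciprocals of integers, and we ignore the exponentially small error of simulating coins with rational bias.

An algorithm *with advice* also receives a string of polynomial length that depends only on its numerical parameters. This is the usual nonuniform model. The advice is independent of the target and the distribution.

### 3.1 Assumptions on the Lessons

**A1 (Isolation).** Lesson $j$ supplies independent examples $(x,g_j(x))$, where $x\in\{0,1\}^{\sigma_j}$ is drawn from an unknown distribution $D_j$.

**A2 (Nesting).** There is an integer $\kappa\ge1$ such that, whenever $\sigma_i\subseteq\sigma_j$, the marginal of $D_j$ on $\sigma_i$ is pointwise at most $\kappa D_i$.

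**A3 (Background knowledge).** The learner knows $n,d,\kappa$, the scopes and the argument lists. It is told neither the steps nor the order.

If all the $D_j$ are marginals of one distribution, then A2 holds with $\kappa=1$.

**Definition 4.** *Programs over $\mathcal C$ are learnable* if, under A1–A3, some algorithm runs in time $\mathrm{poly}(n,d,\kappa,1/\varepsilon)$ and, with probability at least $1-\varepsilon$, outputs $h_1,\dots,h_d$ with $D_j(h_j\neq g_j)\le\varepsilon$ for all $j$.

For chains we ask for less. The lessons are marginals of one distribution $D$, and everything but $D$ and the $c_j$ is known. *Chains are learnable* if an algorithm running in time $\mathrm{poly}(m,d)$ outputs $h$ with $\Pr[h(x)=g_d(x)]\ge3/4$. The probability is over the run and a fresh $x\sim D$.

### 3.2 Reliable Learning

The following definition is that of Kalai et al. (2012), with one parameter for both accuracy and confidence.

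**Definition 5.** $\mathcal C$ is *positive reliably learnable* if there is an algorithm with the following property. Given examples $(z,y)$ from any distribution $\mu$ on $\{0,1\}^m\times\{0,1\}$, it runs in time $\mathrm{poly}(m,1/\varepsilon)$ and, with probability at least $1-\varepsilon$, outputs $h$ such that

(i) $\mu(h=1,\,y=0)\le\varepsilon$;

(ii) $\mu(h=1,\,y=1)\ge\mu(c=1,\,y=1)-\varepsilon$ for every $c\in\mathcal C_m$ with $\mu(c=1,\,y=0)=0$.

*Negative* reliable learning exchanges the values 0 and 1. We call $\mathcal C$ *reliably learnable* if both hold.

Every efficiently agnostically learnable class is reliably learnable (Kalai et al., 2012). Examples are indicators of a single string, and intervals or fixed-dimensional boxes over binary-coded integers. Even the first is beyond a learner that is never wrong: until it sees the positive string, it must abstain on every unseen one.

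**Lemma 1.** *If $\mathcal C$ is reliably learnable, then so is $\mathcal C^+$.*

*Proof.* Consider the positive side. For each value of $b$, run the learner with accuracy $\varepsilon/4$ on $\mu$ conditioned on that value, using rejection sampling. A value that sampling shows to have probability below $\varepsilon/4$ receives the hypothesis 0 instead. If a step has no false positives under $\mu$, then each $c_b$ has none under its conditional distribution. The combined hypothesis therefore satisfies (i) and (ii). The negative side is symmetric. □

## 4. Learnability of Well-Founded Programs

Throughout this section $\mathcal C$ is reliably learnable. Let $M(n,\eta)$ be a polynomial in $n$ and $1/\eta$ bounding the sample size of both learners for $\mathcal C^+$, on at most $n$ variables and with accuracy $\eta$.

### 4.1 Learning One Step

Suppose that the labels agree with a step $f$ except with probability at most $\beta$. Call an example *clean* if $f(z)=y$. We want the error on clean examples to be much smaller than $\beta$. In exchange, we allow abstention at a rate much larger than $\beta$.

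Given $\lambda\le1/2$, set
$$\beta=\Big(\frac{\lambda}{2n}\Big)^{a},\qquad R=\Big\lceil\frac4\lambda\ln\frac1{\lambda\beta}\Big\rceil,\qquad \eta=\frac{\lambda}{8R},\qquad M=M(n,\eta),$$
where the constant $a\ge2$ is large enough that
$$RM\beta\le\lambda^2/4. \tag{2}$$
Such a constant exists, independently of $n$ and $\lambda$, because $RM$ is bounded by a fixed polynomial in $a$ and $2n/\lambda$.

Let $B$ be large enough that any two events of probability at least $\lambda\beta$ each occur at least $M$ times in $B$ draws, except with probability $\lambda/(4R)$. The numbers $1/\beta$, $R$, $M$ and $B$ are polynomial in $n$ and $1/\lambda$.

**Procedure Cover($\mu$)**

1. Estimate $\mu(y=0)$ within $\lambda/4$, with failure probability at most $\lambda/4$. If the estimate is at most $3\lambda/4$, return the constant 1.
2. Set $H\leftarrow0$ and repeat $R$ times:
   - Draw $B$ examples. If fewer than $M$ have $y=0$, or fewer than $M$ have $y=1$ and $H=0$, return $H$.
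   - From them, form $M$ independent examples of $\nu=\tfrac12\mu(\cdot\mid y=1,H=0)+\tfrac12\mu(\cdot\mid y=0)$.
   - Run the positive reliable learner on these with accuracy $\eta$, obtaining $h$. Set $H\leftarrow H\vee h$.
3. Return $H$.

**Lemma 2.** *Suppose $\mu(f\ne y)\le\beta$ for some $f\in\mathcal C^+$. With probability at least $1-\lambda$, Cover returns $H$ such that*
$$\mu(H=1,\,y=0)\le\lambda,\qquad \mu(H=0,\,y=1,\,f=1)\le\lambda\beta .$$

*Proof.* Assume that the estimate is accurate. If step 1 returns, both bounds hold. Otherwise $\mu(y=0)\ge\lambda/2$.

At the start of an iteration, put
$$u=\mu(y=1,H=0),\qquad v=\mu(y=1,H=0,f=1).$$
Then $v\le u\le v+\beta$, and neither quantity ever increases.

Consider an iteration that calls the learner. Obtain $\nu'$ from $\nu$ by conditioning its second half on $f=0$. Under $\nu'$ the step $f$ has no false positives. The total variation distance between $\nu$ and $\nu'$ is $\frac12\mu(f=1\mid y=0)\le\beta/\lambda$. Hence, except with probability $\eta+M\beta/\lambda$, the output satisfies Definition 5 for $\nu'$. This gives
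$$\mu(h=1,\,y=0,\,f=0)\le2\eta,\qquad \mu(h=1\mid y=1,H=0)\ge \frac vu-2\eta. \tag{3}$$

By the first inequality, the final $H$ has $\mu(H=1,y=0)\le\beta+2R\eta\le\lambda$.

While $v>\lambda\beta$, an iteration returns early with probability at most $\lambda/(4R)$. Moreover $v/u\ge v/(v+\beta)\ge\lambda/2$, so by (3) the iteration multiplies $u$ by at most $1-\lambda/4$. After $R$ such iterations we would have $v\le u\le\lambda\beta$. Thus $v\le\lambda\beta$ on return.

By (2), the total failure probability is at most $\lambda/4+R(\eta+M\beta/\lambda)+\lambda/4<\lambda$. □

**Procedure Generate_Step($\mu$)**

1. Compute $H_1$ by Cover.
2. Compute $H_0$ in the same way with the labels complemented, using the negative reliable learner. Thus $H_0=1$ proposes the label 0.
3. Return the function $h$ that equals $b$ where $H_b=1$ and $H_{1-b}=0$, and equals "?" elsewhere.

**Lemma 3.** *Under the hypothesis of Lemma 2, with probability at least $1-2\lambda$,*
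$$\mu(h=\,?)\le3\lambda,\qquad \mu(h=1-y,\ f=y)\le2\lambda\beta .$$

*Proof.* Apply Lemma 2 to both sides. The event $H_0=H_1=1$ has probability at most $2\lambda$. The clean examples with $H_y=0$ have probability at most $2\lambda\beta$, and they include all clean errors. The event $H_0=H_1=0$ therefore has probability at most $\beta+2\lambda\beta\le\lambda$. □

### 4.2 Iterative Learning Algorithm

Algorithm 1 makes $d$ sweeps. Each sweep relearns every predicate from the predictions of the previous sweep.

**Algorithm 1: Iterative_Induction**

1. Set $\lambda\leftarrow\varepsilon/(10\kappa d^2)$, and $\hat g_j^{\,0}\leftarrow0$ for all $j$.
2. For $r=1,\dots,d$ and each predicate $j$:
   - Let $v(x)$ be the argument list of $j$, evaluated with $\hat g_i^{\,r-1}$ in place of each $g_i$. Call $x$ *blocked* if $v(x)$ contains "?".
   - Let $\mu$ be the law of $(v(x),g_j(x))$ for $x\sim D_j$, conditioned on $x$ not being blocked. It is sampled by rejection.
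   - Set $h\leftarrow$ Generate_Step($\mu$).
   - Estimate $\mu(h=\,?)$ within $\lambda$. If the estimate exceeds $4\lambda$, replace $h$ by the constant 0.
   - Let $\hat g_j^{\,r}(x)$ be "?" if $x$ is blocked, and $h(v(x))$ otherwise.
3. Return the $\hat g_j^{\,d}$, with "?" replaced by 0.

### 4.3 Learnability Theorem

**Theorem 1 (Induction Theorem).** *If $\mathcal C$ is reliably learnable, then programs over $\mathcal C$ are learnable under A1–A3. The same implication holds for algorithms with advice.*

*Proof.* The algorithm does not use the numbering of the predicates, so we number them in the hidden order. Call the pair $(j,r)$ *ready* if $j\le r$.

Let $A_j^r$ be the set of unblocked $x$ on which the function $h$ finally chosen for $(j,r)$ abstains. For a ready pair, let $E_j^r$ be the set of unblocked $x$ with
$$f_j(v(x))=g_j(x)\quad\text{and}\quad h(v(x))=1-g_j(x).$$
Two properties follow by induction on $r$.

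(i) If $\hat g_j^{\,r}(x)=\,?$, then the restriction of $x$ lies in some $A_i^t$ with $\sigma_i\subseteq\sigma_j$ and $t\le r$. Indeed, either $x\in A_j^r$, or an argument abstained in the previous sweep.

(ii) If $(j,r)$ is ready and $\hat g_j^{\,r}(x)=1-g_j(x)$, then the restriction of $x$ lies in some $E_i^t$ with $(i,t)$ ready, $\sigma_i\subseteq\sigma_j$ and $t\le r$. Indeed, if $x\notin E_j^r$, then $f_j(v(x))\ne g_j(x)$. Some argument $g_i$ on which $f_j$ depends was therefore predicted wrongly. Since $i<j$, the pair $(i,r-1)$ is ready.

We now show, sweep by sweep, that
$$D_j(A_j^r)\le5\lambda\ \text{ for all pairs},\qquad D_j(E_j^r)\le2\lambda\beta\ \text{ for ready pairs}. \tag{4}$$

Assume (4) for the earlier sweeps. There are at most $d^2$ pairs, so by (i) and A2 an example is blocked with probability at most $5\kappa d^2\lambda=\varepsilon/2$. Rejection sampling is therefore efficient. The abstention test enforces the first bound in (4).

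Let $(j,r)$ be ready. By (ii), applied to the arguments on which $f_j$ depends, and by A2,
$$D_j\big(x\text{ unblocked},\ f_j(v(x))\ne g_j(x)\big)\le2\kappa d^2\lambda\beta\le\beta/2 .$$
Conditioning at most doubles this probability, so Lemma 3 applies. The returned $h$ passes the abstention test and satisfies the second bound in (4).

We give the estimate and the rejection sampling a polynomial budget, so that together they fail with probability at most $\lambda$ per pair. The total failure probability is then at most $3d^2\lambda\le\varepsilon$.

By (i), (ii) and (4), each output has error at most $\varepsilon/2+\beta/2\le\varepsilon$. The outputs are computed by one circuit made of $d^2$ subcircuits of polynomial size. □

## 5. Necessity of Reliable Learning

We now convert a learner for chains into a reliable learner. In the chains we construct, the positive examples of each lesson mix cases of the new rule with cases inherited from below. A learner that cannot recognize the inherited cases cannot isolate the new ones. The unrecognized mass starts too small to appear in any sample and grows by a fixed factor at each level.

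### 5.1 From Chains to Separators

We identify a nonempty list of points with the uniform distribution on its entries, and write $P(h)$ for the mean of $h$ on the list $P$.

An *$(m,\gamma,\ell)$-instance* consists of nonempty lists $P,N$ of at most $\ell$ points of $\{0,1\}^m$ such that some $c\in\mathcal C_m$ has $N(c)=0$ and $P(c)\ge\gamma$. A *marked* instance also records the values of one such $c$ on $P$. There are $2^{O(m\ell)}$ marked instances.

**Lemma 4.** *Suppose that $\vee$-chains over $\mathcal C$ are learnable with advice. Then there are $\theta\ge1/\mathrm{poly}(m,1/\gamma)$ and an algorithm with advice, running in time $\mathrm{poly}(m,1/\gamma,\ell)$, that outputs circuits $h$ of size $\mathrm{poly}(m,1/\gamma)$. On every unmarked $(m,\gamma,\ell)$-instance,*
$$\Pr\big[P(h)-N(h)\ge\theta\big]\ge\theta .$$

*Proof.* Let $T=T(m,d)$ be a polynomial bound on the time of the chain learner, and let $Q=dT+1$. Choose $d\le\mathrm{poly}(m,1/\gamma)$ such that $Q(1-\gamma)^d\le1/8$.

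*The distribution.* Fix marked instances $I_i=(P_i,N_i,c_i)$ for $1\le i\le d$. We generate a *record* from the top down. Let $s_d$ be a fair bit. For $i=d,\dots,1$:

- If $s_i=0$, draw $z_i$ from $N_i$ and set $s_{i-1}=0$.
- If $s_i=1$, draw $z_i$ from $P_i$. If $c_i(z_i)=1$, set $s_{i-1}=0$ with probability $\gamma/P_i(c_i)$. In the remaining cases set $s_{i-1}=1$.

Finally put $x_0=s_0$. In every case $s_i=s_{i-1}\vee c_i(z_i)$, so $s_i=g_i(x)$ for the chain defined by the $c_i$. Also, whatever the instances are,
$$\Pr[s_i=1]=\tfrac12(1-\gamma)^{d-i}. \tag{5}$$

Draw $Q$ independent records: $T$ for each lesson and one for testing. Say that the learner *wins* if its hypothesis returns $s_d$ on the test record. This happens with probability at least $3/4$.

*The hybrids.* For $1\le i\le d$ and $0\le q\le Q$, define the experiment $X(i,q)$ by keeping all labels and altering the inputs as follows:

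- The bit $x_0$ is shown as 0.
- In every record, blocks $1,\dots,i-1$ are replaced by independent draws from $N_1,\dots,N_{i-1}$.
- In the first $q$ records, block $i$ is replaced by an independent draw from $N_i$.

Let $\pi(i,q)$ be the probability of winning in $X(i,q)$. The experiment $X(1,0)$ differs from the real one only if some record has $s_0=1$. By (5), $\pi(1,0)\ge5/8$. In $X(d,Q)$ the test label is independent of the test input and of the lessons, so $\pi(d,Q)=1/2$. Since $X(i,Q)=X(i+1,0)$,
$$\sum_{i=1}^d\sum_{q=1}^Q\big(\pi(i,q-1)-\pi(i,q)\big)\ge\frac18. \tag{6}$$

The experiment $X(i,q)$ can be generated *without the marks of $I_i$*. There are two cases.

- A record of a lesson $j<i$ shows only replaced blocks, by A1. Its label is an independent bit with the bias (5).
- For any other record, including the test record, run the process down to $s_i$. This uses only $I_{i+1},\dots,I_d$. Draw block $i$ from $P_i$ if $s_i=1$ and the block is not replaced, and from $N_i$ otherwise. Draw each lower block from its list $N$.

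The experiments $X(i,q-1)$ and $X(i,q)$ differ only in block $i$ of record $q$, and only if that block is shown and the record has $s_i=1$. In that case the block comes from $P_i$ in the first experiment and from $N_i$ in the second, independently of all other displayed data.

Generate the other data and the learner's coins. If this case occurs, let $h(z)$ indicate whether the learner wins when the block is $z$. Otherwise let $h=0$. Then $h$ has a circuit of size $\mathrm{poly}(m,1/\gamma)$, and
$$\mathbb E\big[P_i(h)-N_i(h)\big]=\pi(i,q-1)-\pi(i,q). \tag{7}$$

*The advice.* Given a $d$-tuple $\alpha$ of marked instances and an instance $I$ with lists $P,N$, choose $i\in\{1,\dots,d\}$ and $q\in\{1,\dots,Q\}$ uniformly. Put $I$ in position $i$ of $\alpha$ and construct $h$ as above. Let
$$U(\alpha,I)=\mathbb E[P(h)-N(h)]\in[-1,1].$$

Let $\Pi$ be any distribution on marked instances. If $\alpha\sim\Pi^d$ and $I\sim\Pi$ are independent, the modified tuple has law $\Pi^d$ for every $i$. Hence (6) and (7) give
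$$\mathbb E\,U(\alpha,I)\ge\theta_0:=\frac1{8dQ}.$$

By the minimax theorem, one distribution on tuples satisfies $\mathbb E_\alpha U(\alpha,I)\ge\theta_0$ for every $I$. By Hoeffding's inequality and a union bound over the instances, some list of $O(m\ell/\theta_0^2)$ tuples has average at least $\theta_0/2$ for every $I$.

Take this list as advice, together with the advice of the chain learner. The algorithm picks $\alpha$ uniformly from the list and outputs $h$. Since $P(h)-N(h)\le1$, the claim holds with $\theta=\theta_0/4$. □

### 5.2 From Separators to Reliable Learners

**Theorem 2 (Converse Theorem).** *If $\vee$-chains over $\mathcal C$ are learnable from isolated lessons, with or without advice, then $\mathcal C$ is positive reliably learnable with advice. The same holds for $\wedge$-chains and negative reliable learning.*

*Proof.* Fix $\mu$ and $\varepsilon$. Let $c\in\mathcal C_m$ maximize $\mu(c=1,y=1)$ among the rules without false positives. Put $\gamma=\varepsilon/4$, take $\theta$ from Lemma 4, and set
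$$K=8/\varepsilon,\qquad\rho=\gamma\theta/2,\qquad\tau=\rho/K.$$
Note that $1/\tau$ is an integer.

Draw $S$ examples $(z_k,y_k)$, where $S$ is fixed below. Give weight $a_k=1$ to positive examples and $a_k=K$ to negative ones. We maintain a function $p:\{0,1\}^m\to[0,1]$, initially 0, whose values are multiples of $\tau$. Define
$$\Phi=\frac1S\sum_k a_k\big(y_k-p(z_k)\big)^2,\qquad \Gamma(\psi)=\frac1S\sum_k a_k\big(y_k-p(z_k)\big)\psi(z_k).$$

If $\psi$ takes values in $\{-1,0,1\}$ and $\Gamma(\psi)\ge\rho$, we may replace $p$ by $p+\tau\psi$, clipped to $[0,1]$. Clipping cannot increase $\Phi$, so the update decreases $\Phi$ by at least $2\tau\rho-K\tau^2=\rho^2/K$. Initially $\Phi\le1$. There are therefore at most $K/\rho^2$ updates.

To find $\psi$, put each positive example into a list $P$ exactly $(1-p(z_k))/\tau$ times. Put each negative example into a list $N$ exactly $p(z_k)/\tau$ times. Both lists have length at most $\ell=S/\tau$. With
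$$W^+=\frac1S\sum_{y_k=1}\big(1-p(z_k)\big),\qquad W^-=\frac KS\sum_{y_k=0}p(z_k),$$
we have $\Gamma(\psi)=W^+P(\psi)-W^-N(\psi)$, where an empty list contributes 0.

We try the constants $\psi=\pm1$. If both lists are nonempty, we also try the outputs of repeated runs of Lemma 4. We update if a candidate has $\Gamma(\psi)\ge\rho$, and stop otherwise.

Suppose that $W^+P(c)\ge\gamma$ and that both constants fail. Then $W^+\ge\gamma$, and $P(c)\ge\gamma$ because $W^+\le1$. Also $|W^+-W^-|<\rho<\gamma$, so $N$ is nonempty. Since $N(c)=0$, the lists form an instance. Any Boolean $h$ with $P(h)-N(h)\ge\theta$ satisfies
$$\Gamma(h)=W^+\big(P(h)-N(h)\big)+(W^+-W^-)N(h)\ge\gamma\theta-\rho=\rho .$$
With polynomially many runs per update, we therefore stop with $W^+P(c)<\gamma$, except with probability $\varepsilon/2$.

Return the indicator $H$ of $p\ge1/2$. Since $\Phi\le1$, the fraction of the sample with $H=1,y=0$ is at most $4/K=\varepsilon/2$. Since $W^+P(c)<\gamma$, the fraction with $H=0,y=1,c=1$ is at most $2\gamma=\varepsilon/2$.

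The circuit size of $H$ is bounded by a polynomial in $m$ and $1/\varepsilon$ that *does not depend on $S$*. Apply Hoeffding's inequality and a union bound over all circuits of this size, as in Blumer et al. (1987). A polynomial $S$ ensures that both fractions are within $\varepsilon/2$ of their probabilities, except with probability $\varepsilon/2$. This gives Definition 5.

For the second statement, complement $x_0$ and all labels. This turns $\wedge$-chains over $\mathcal C$ into $\vee$-chains over the complements of its rules. □

### 5.3 Dichotomy Theorem

**Theorem 3 (Dichotomy Theorem).** *For every rule class $\mathcal C$, and for algorithms with advice, the following are equivalent:*

(i) *$\mathcal C$ is reliably learnable.*

(ii) *Programs over $\mathcal C$ are learnable under A1–A3, without being told the order.*

(iii) *Both $\vee$-chains and $\wedge$-chains over $\mathcal C$ are learnable from isolated lessons in a known order.*

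*Proof.* Theorem 1 gives (i)⇒(ii). Chains are programs with $\kappa=1$, so taking $\varepsilon=1/8$ gives (ii)⇒(iii). Theorem 2 gives (iii)⇒(i). □

## 6. Linguistic Relevance

We now specialize the model to grammars. The learner knows the alphabet, the nonterminals and a length $L$. Strings are drawn from an unknown distribution $D$ on $\Sigma^L$. For each nonterminal $A$ and span $(a,b)$, a lesson draws a fresh string, shows only the phrase $w_a\cdots w_b$, and says whether $A$ derives it.

A family of grammars is *learnable from phrases* if membership in the language can be predicted under $D$ with error at most $\varepsilon$, with probability at least $1-\varepsilon$. The time must be polynomial in $L$, $1/\varepsilon$ and the numbers of letters, nonterminals and attributes.

### 6.1 Ambiguity

Call a grammar unambiguous if each nonterminal has at most one derivation tree for each string.

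**Theorem 4.** *For grammars in Chomsky normal form:*

(i) *Unambiguous grammars are learnable from phrases, without advice.*

(ii) *Arbitrary grammars are learnable from phrases with advice if and only if conjunctions are positive reliably learnable with advice.*

*Proof.* (i) At most one term of (1) is true, so the disjunction can be replaced by a sum modulo 2. The same holds for spans of length one. By Theorem 1 it suffices to learn polynomials of degree at most 2 over $\mathbb F_2$ reliably.

For this we use the span algorithm (Helmbold, Sloan, & Warmuth, 1992). Predict 1 exactly when the vector of monomials of $z$ is outside the span of those of the negative examples. A polynomial without false positives vanishes on this span, so all its positives are covered. There are $2^{\mathrm{poly}(m)}$ possible spans, so a polynomial sample makes the false positive rate small. The class is closed under complement, which gives the negative side.

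(ii) A 2-DNF is a disjunction of polynomially many known features. Disjunctions are positive reliably learnable, by deleting every feature that is true on a negative example (Kanade & Thaler, 2014). Learning them negative reliably is the same as learning conjunctions positive reliably. Theorem 1 and (1) now prove the "if" direction.

Conversely, take an $\vee$-chain over conjunctions. Write its input as a marker followed by $z_1\cdots z_d$. The marker is $\mathsf{no}$ if $x_0=0$ and $\mathsf{yes}$ otherwise. For each literal $t$, let $X_t$ derive the $m$-bit strings that falsify $t$. This takes a fixed grammar of polynomial size in Chomsky normal form. Add the rules
$$A_0\to\mathsf{no},\qquad A_j\to A_{j-1}X_t\quad\text{for each literal }t\text{ of }c_j,$$
with start symbol $A_d$.

Then $A_j$ derives the prefix ending with block $j$ exactly when $g_j=0$, and it derives no other span. The lesson for this prefix is lesson $j$ of the chain with its label complemented. Every other lesson has labels computable without the $c_j$, and its phrases can be cut from examples of lesson $d$. A learner for grammars thus learns the chain, and Theorem 2 applies. □

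Positive reliable learning of conjunctions implies PAC learning of DNF (Kalai et al., 2012). Indeed, no term has false positives, and one of the $s$ terms covers a $1/s$ fraction of the remaining positives, so repeated calls cover almost all of them.

Daniely and Vardi (2021) show that DNF is not efficiently learnable, assuming that Goldreich's local generator achieves every polynomial stretch for suitable predicates. If this assumption holds against polynomial-size circuits, then ambiguous grammars are not learnable from phrases.

### 6.2 Feature Equations

The rules of an LWFG carry equations between attributes and constants. With such equations, unambiguity no longer removes the hardness.

For $T\subseteq\{1,\dots,k\}$, define a grammar $G_T$ with start symbol $A$. A known rule $W\to\mathit{Bit}\cdots\mathit{Bit}$ copies $k$ bits into attributes $W.1,\dots,W.k$. The preterminals $\mathit{No}$ and $\mathit{Yes}$ derive the two markers. The other rules are
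$$\begin{aligned}
&Z\to\mathit{No},\qquad A\to\mathit{Yes},\qquad A\to A\,W,\\
&A\to Z\,W:\ \{W.t=1\text{ for }t\in T\},\\
&Z\to Z\,W:\ \{W.r=0,\ W.t=1\text{ for }t\in T,\ t<r\}\qquad(r\in T).
\end{aligned}$$

The grammar is well founded under $A\succeq Z\succeq W$. By induction on length, a marker followed by $k$-bit blocks is derived by exactly one of $A$ and $Z$, in exactly one way. Thus $G_T$ is unambiguous.

Let each rule pass up the head variable of its first child, identify no other variables, and impose no ontology constraint. The semantic annotation of a phrase is then determined by the phrase and its category, so displaying it gives no further information.

**Theorem 5.** *If the unambiguous LWFGs $G_T$ are learnable from phrases, with or without advice, then conjunctions are positive reliably learnable with advice, and DNF is PAC learnable with advice.*

*Proof.* Take an $\vee$-chain over conjunctions. Use $k=2md$ attributes, indexed by pairs $(j,t)$ of a level and a literal. Encode block $z_j$ by giving attribute $(j,t)$ the value of $t$ on $z_j$, and giving every attribute of another level the value 1. Let
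$$T=\{(j,t): t\text{ occurs in }c_j\}.$$

The $j$th encoded block has all its attributes in $T$ equal to 1 exactly when $c_j(z_j)=1$. The prefix ending with that block therefore has category $A$ if $g_j=1$, and category $Z$ otherwise. All other lessons are simulated as in Theorem 4, and Theorem 2 applies. □

There are only $2^k$ grammars $G_T$, so polynomially many examples suffice when time is unrestricted. The obstacle is computational.

## 7. Conclusions

In this paper we have characterized when isolated lessons allow a program to be learned from simple to complex. Reliable learnability of the rules keeps errors from compounding, at any depth and without a given order (Theorem 1). For learners with advice it is also necessary, already for ordered chains (Theorems 2 and 3). Unambiguous grammars in Chomsky normal form meet the condition, while either ambiguity or feature equations make the problem, nonuniformly, at least as hard as learning DNF (Theorems 4 and 5).

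The converse uses advice to supply the other levels of the chain, and it uses the fact that a lesson shows nothing outside its scope. Theorem 1 also covers lessons that display the whole input, but we do not claim necessity there. Further work is needed to remove the advice, and to return a grammar in place of a predictor.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, *24*, 377–380.

Cohen, W. (1995). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research*, *2*, 541–573.

Daniely, A. (2026). Deep networks learn deep hierarchical models. arXiv:2601.00455.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*. arXiv:2101.08303.

Helmbold, D., Sloan, R., & Warmuth, M. K. (1992). Learning integer lattices. *SIAM Journal on Computing*, *21*(2), 240–266.

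Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In *Proceedings of FOCS*.

Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., & Srebro, N. (2025). A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

Kalai, A. T., & Kanade, V. (2021). Efficient learning with arbitrary covariate shift. In *Proceedings of ALT*.

Kalai, A. T., Kanade, V., & Mansour, Y. (2012). Reliable agnostic learning. *Journal of Computer and System Sciences*, *78*(5), 1481–1495.

Kanade, V., & Thaler, J. (2014). Distribution-independent reliable learning. In *Proceedings of COLT*. arXiv:1402.5164.

Kivinen, J. (1995). Learning reliably and with one-sided error. *Mathematical Systems Theory*, *28*, 141–172.

Muresan, S., Muresan, T., & Klavans, J. (2005). Lexicalized Well-Founded Grammars: Learnability and merging. Tech. rep., Columbia University.

Rivest, R. L., & Sloan, R. (1994). A formal model of hierarchical concept learning. *Information and Computation*, *114*(1), 88–114.

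Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of CCC*.

Yao, A. C. (1982). Theory and applications of trapdoor functions. In *Proceedings of FOCS*.
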